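# STRUCTURED VALUE FUNCTIONS FOR CONTINUOUS TIME MARKOV DECISION PROCESSES WITH UNBOUNDED RATES: A LOCAL TEST AND ITS EXACT GROWTH THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study denumerable continuous time Markov decision processes with finite action sets, non-negative costs, bounded upward jumps and unbounded rates. We show that an exponentially bounded discounted value function satisfies a system of linear inequalities, such as convexity or supermodularity, if each inequality passes a finite dimensional test on the generator. No structure-preserving truncation has to be found. The result holds for uniformly local systems when the rates at level $n$ are at most $b(n)$, where $b$ is non-decreasing and $\sum 1/b(n)=\infty$. For systems with an extension property, only the upward rates need this bound. The series condition is exact. Under a Sennott-type assumption, the inequalities pass to a solution of the average cost optimality equation. As an application, we give conditions for the exact optimality of a preemptive priority rule in the multiclass many-server queue with abandonment.

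## 1. Introduction

For continuous time Markov decision processes (CTMDP), one wants to know that an optimal policy exists and also what form it takes. A threshold or a priority order is read off from inequalities satisfied by the value function. Such inequalities enter the existence theory as well. Following Bather [2], Guo and Zhu [9] solved the average cost optimality equation (OE) for unbounded rates. In both of their examples, they verify their conditions by showing that the discounted value is increasing.

For bounded rates, the standard method is to uniformize the process, as in Lippman [13], and to propagate the inequalities by induction; see Koole [12]. Unbounded rates rule this out. Guo and Zhu [9, Lemma 4] used a state dependent uniformization constant $m(i)$. This gives monotonicity on the half line, at the price of requiring $r(i,a)/(m(i)+\alpha)$ to be increasing.

Later work approximates the model by models with bounded rates. Down, Koole and Lewis [8] did so for a queue with abandonment. Since a plain cut-off can destroy the inequalities, Bhulai, Brooms and Spieksma [4] introduced smoothed rate truncation, and Blok and Spieksma [5, 6] developed the limit theory. In this approach, a structure-preserving approximation must be devised for each problem. We know of no general theorem saying when a calculation with the original generator is enough.

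This paper provides such a theorem for finite action sets, non-negative costs and bounded upward jumps. The test is as follows. If a function satisfies the inequalities locally and one of them is tight, then the Bellman operator must not push that inequality towards violation. Let $b$ be non-decreasing with $\sum 1/b(n)=\infty$. We prove the following.

(a) The test is sufficient for exponentially bounded finite horizon and discounted values in two cases (Theorem 1). In the first, the inequalities are uniformly local and all rates are bounded by $b$. In the second, the inequalities have an extension property and only the upward rates are bounded by $b$.

(b) The conclusion fails for every non-decreasing $b$ with $\sum1/b(n)<\infty$, even for a non-explosive chain. Under the extension property, with at most linear upward rates and exponentially bounded costs, the test is also necessary for finite horizon propagation (Theorem 2).

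(c) Under a Sennott-type assumption, the average cost OE has a solution satisfying the inequalities (Theorem 3).

Our main application is preemptive scheduling of the multiclass queue with abandonment (Theorem 4). For many servers, Atar, Giat and Shimkin [1] proved that the $c\mu/\theta$ rule is optimal in an overloaded fluid limit. For one server, Bhulai, Blok and Spieksma [3] proved exact optimality when $c$, $c\mu$ and $c\mu/\theta$ order the classes in the same way. We obtain conditions for exact optimality with any number of servers and any load. When the service rates are equal, or non-decreasing along the priority order, they are necessary and sufficient for optimality at all discount rates. For one server we strictly weaken the conditions of [3].

The test is a tangency condition in the sense of Nagumo [14]. Janson and Tysk [11] used a related condition for convexity under diffusions. The difficulty here is that a violation may enter from infinity. We exclude this with Hoffman's error bound [10] and an argument modelled on Osgood's uniqueness criterion.

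Section 2 sets out the model and the test. Sections 3 and 4 treat the discounted and average criteria. Section 5 contains the applications.

## 2. Model, notation and definitions

The model $\{S,(A(x)),r,q\}$ has the following properties:

(i) $S$ is denumerable, each state has a level $|x|\in\{0,1,\dots\}$, and the sets $S_n:=\{x:|x|\le n\}$ are finite and non-empty;

(ii) each action set $A(x)$ is finite;

(iii) the cost rate satisfies $r(x,a)\ge0$;

(iv) the rates $q(y\mid x,a)$ are finite and conservative, and vanish when $|y|>|x|+1$.

Upward jumps of size at most $R$ are covered by using the level $\lceil |x|/R\rceil$. Put
$$q(x,a):=-q(x\mid x,a),\qquad q^+(x,a):=\sum_{|y|=|x|+1}q(y\mid x,a),$$
$$Q^av(x):=\sum_yq(y\mid x,a)v(y),\qquad Hv(x):=\min_{a\in A(x)}\{r(x,a)+Q^av(x)\}.$$
All these sums are finite, and
$$\min_aQ^a(v-w)(x)\le Hv(x)-Hw(x)\le\max_aQ^a(v-w)(x).\tag{2.1}$$
A function $v$ is *exponentially bounded* if $|v(x)|\le M\rho^{|x|}$ for some $M,\rho\ge1$.

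ASSUMPTION 1. *There is a positive non-decreasing sequence $b$ with $\sum_n1/b(n)=\infty$ such that $q^+(x,a)\le b(|x|)$ for all $x$ and $a$.*

Under Assumption 1, the function $U(x)=\sum_{n<|x|}1/b(n)$ tends to infinity and satisfies $Q^aU\le1$. So no policy is explosive.

Policies $\pi$ may be randomized and history dependent, as in [15]. The set of deterministic stationary policies is $F$. Writing $r_t$ for the cost rate at time $t$, define
$$V_\alpha(\pi,x):=E^\pi_x\int_0^\infty e^{-\alpha t}r_t\,dt,\qquad \bar V(\pi,x):=\limsup_{T\to\infty}\frac1TE_x^\pi\int_0^Tr_t\,dt,$$
and $V^*_\alpha:=\inf_\pi V_\alpha(\pi,\cdot)$. Optimality means optimality among all policies, from every state. Dynkin's formula is always applied up to the exit time from some $S_n$.

The finite horizon dynamic programming equation, for $\alpha\ge0$, is
$$\frac{d}{dt}v_t(x)=Hv_t(x)-\alpha v_t(x),\qquad x\in S,\quad 0\le t\le T.\tag{2.2}$$
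A solution is called exponentially bounded if one pair $M,\rho$ serves for all $t\in[0,T]$.

A *structure* is a family of inequalities
$$g_\ell(v):=\ell(v)+\gamma_\ell\ge0,\qquad \ell(v)=\sum_x\ell(x)v(x),$$
where each $\ell$ has finite non-empty support and $\gamma_\ell\ge0$. The level $|\ell|$ is the highest level in the support of $\ell$. We require finitely many inequalities at each level.

For $D\subset S$, let $C(D)$ be the set of functions on $D$ that satisfy all inequalities supported in $D$. Put $C:=C(S)$. These sets contain $0$ and are closed under pointwise limits.

For each $\ell$, fix a *window* $D_\ell\subset S_{|\ell|+1}$. It must contain the support of $\ell$ and all states reachable from that support in one jump. Our test is the following.

ASSUMPTION 2. *For every $\ell$, if $v\in C(D_\ell)$ and $g_\ell(v)=0$, then $\ell(Hv)\ge0$.*

The structure, with its windows, is *uniformly local* if

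(L1) the windows have bounded cardinality and all coefficients $\ell(x)$ lie in one finite set;

(L2) for each $\ell$ there is $v\in C(D_\ell)$ with $g_\ell(v)=0$.

It is *extendable* if there is $K\ge1$ such that, for every $n$, each $w\in C(S_n)$ has an extension in $C(S_{n+1})$ with
$$\max_{S_{n+1}}|w|\le K\max_{S_n}|w|+K^{n+1}.\tag{2.3}$$

ASSUMPTION A. *Assumptions 1 and 2 hold, together with one of the following:*

(i) *the structure is uniformly local, and $q(x,a)\le b(|x|)$ for all $x$ and $a$;*

(ii) *the structure is extendable.*

These requirements on the structure are easy to check.

PROPOSITION 1. (i) *On $\mathbb Z_+^d$, the translates of finitely many inequalities with $\gamma_\ell=0$, taken with windows of bounded diameter, form a uniformly local structure.*

(ii) *Let $0<\delta\le1$. Suppose that each $\ell$ either is supported in one level and has coefficient sum zero, or satisfies $\sum_{|x|=|\ell|}\ell(x)\ge\delta\sum_x|\ell(x)|$. Then the structure is extendable.*

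PROOF. In (i), (L1) is clear and $v=0$ gives (L2). For (ii), give $w$ the constant value $\delta^{-1}\max_{S_n}|w|$ on level $n+1$. ∎

On $\mathbb Z^d_+$ with $|x|=\sum x_k$, part (ii) covers every combination of being increasing, coordinatewise convex and supermodular.

## 3. Discounted optimality

We first connect $V^*_\alpha$ with (2.2). The argument is standard.

LEMMA 1. *Let $\alpha>0$ and let $V_\alpha^*$ be finite. Then* (2.2) *has a solution on $[0,\infty)$ with $v_0=0$ and $v_t\uparrow V_\alpha^*$. Moreover*
$$\alpha V^*_\alpha=HV^*_\alpha,\tag{3.1}$$
*and every $f\in F$ attaining the minimum in* (3.1) *is $\alpha$-discounted optimal.*

PROOF. Let $v^n$ solve (2.2) on $S_n$, with zero initial values and zero values outside $S_n$. This finite system is Lipschitz and order preserving. Hence $v^n_t$ is non-negative and non-decreasing in $n$ and $t$.

Dynkin's formula for $e^{-\alpha s}v^n_{t-s}(X_s)$ gives $v^n_t\le V_\alpha(\pi,\cdot)$ for every $\pi$. So $v_t:=\lim_nv_t^n$ is at most $V_\alpha^*$, and it solves the integral form of (2.2).

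Let $u:=\lim_tv_t\le V_\alpha^*$. The derivative of $v_t(x)$ converges to $Hu(x)-\alpha u(x)$, which must therefore be zero. If $f$ attains the minimum in $Hu$, then Dynkin's formula and $u\ge0$ give $V_\alpha(f,\cdot)\le u$. Thus $u=V^*_\alpha$ and $f$ is optimal. ∎

LEMMA 2 (Hoffman [10]). *For each finite matrix $B$ there is a constant $\kappa(B)$ with the following property. If $P=\{w:Bw\ge d\}$ is non-empty, then for every $v$ there is $w\in P$ with $\|w-v\|_\infty\le\kappa(B)\|(d-Bv)^+\|_\infty$.*

The next lemma is where the divergent series is used.

LEMMA 3. *Let $b$ be as in Assumption 1. Let $0\le\varphi_0\le\varphi_1\le\cdots$ be functions on $[0,T]$ that vanish at $0$. Suppose there are $M_1,\eta>0$ such that, for all $N$ and $s$,*
$$\varphi_N(s)\le M_12^{-N}\ \Longrightarrow\ \varphi_N(t)\le M_12^{1-N}\ \text{ for } s\le t\le\min\{T,\,s+\eta/b(N)\}.\tag{3.2}$$
*Then every $\varphi_N$ is identically zero.*

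PROOF. Fix $n$, and choose $N>n$ with $\sum_{k=n+1}^N\eta/b(k)\ge T$. Apply (3.2) on consecutive time intervals, with indices $N,N-1,\dots,n+1$. Since $\varphi_{k-1}\le\varphi_k$, each conclusion supplies the next hypothesis. Hence $\varphi_n\le M_12^{-n}$ on $[0,T]$. For fixed $k$ we have $\varphi_k\le\varphi_n\to0$ as $n\to\infty$. ∎

THEOREM 1. *Let Assumption A hold.*

(i) *If an exponentially bounded solution of* (2.2) *has $v_0\in C$, then $v_t\in C$ for all $t\in[0,T]$.*

(ii) *If $\alpha>0$ and $V^*_\alpha$ is exponentially bounded, then $V_\alpha^*\in C$.*

PROOF. Part (ii) follows from (i) and Lemma 1. To prove (i), let $|v_t(x)|\le M\rho^{|x|}$.

*Case 1: Assumption A* (i). Put $L:=\sup_\ell\sum_x|\ell(x)|$, which is finite by (L1). Let
$$e_n(t):=\max_{|\ell|\le n}\,(-g_\ell(v_t))^+,$$
with $e_n=0$ if there is no such $\ell$. Since $\gamma_\ell\ge0$, we have $e_n\le M_1\rho^n$, where $M_1:=LM$.

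Suppose that $|\ell|\le n$ and $g_\ell(v_t)<0$. The polyhedron $\{w\in C(D_\ell):g_\ell(w)=0\}$ is non-empty by (L2), and $v_t$ violates its constraints by at most $e_{n+1}(t)$. Among constraints with the same row, keep only the strongest. By (L1), only finitely many constraint matrices then occur as $\ell$ varies. So Lemma 2 gives a constant $\kappa_0$, independent of $\ell$ and $t$, and a point $w$ of the polyhedron with
$$\max_{D_\ell}|w-v_t|\le\kappa_0e_{n+1}(t).$$

Assumption 2 gives $\ell(Hw)\ge0$. Also $\ell(v_t)<-\gamma_\ell\le0$. By (2.1), with $\Lambda:=2L\kappa_0$,
$$\frac d{dt}g_\ell(v_t)=\ell(Hv_t)-\alpha\ell(v_t)\ge\ell(Hv_t-Hw)\ge-\Lambda b(n)e_{n+1}(t).$$
This holds whenever $g_\ell(v_t)<0$. Integrating the negative part of $g_\ell(v_t)$ gives
$$e_n(t)\le e_n(s)+\Lambda b(n)\int_s^te_{n+1}(\tau)\,d\tau,\qquad s\le t.\tag{3.3}$$

Put $\varphi(t):=\sup_n(2\rho)^{-n}e_n(t)$ and $\eta:=1/(4\rho\Lambda)$. Suppose that $\varphi(s)\le M_12^{-N}$. Let $\Phi\le M_1$ be the supremum of $\varphi$ on the interval in (3.2). On that interval, (3.3) gives
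$$(2\rho)^{-n}e_n(t)\le M_12^{-N}+\Phi/2,\qquad n\le N.$$
For $n>N$ the left side is at most $M_12^{-N}$ in any case. Hence $\Phi\le M_12^{1-N}$. Lemma 3, with $\varphi_N=\varphi$ for all $N$, shows that $\varphi=0$.

*Case 2: Assumption A* (ii). We may take $\rho\ge K$. Let
$$\varphi_N(t):=\min_{w\in C(S_N)}\ \max_{x\in S_N}\,(2\rho)^{-|x|}|v_t(x)-w(x)|.$$
These functions are continuous, vanish at $0$ and are non-decreasing in $N$.

Fix $t<T$ and put $\varepsilon:=\varphi_N(t)$. Take a minimizing $w$, and extend it to $C(S_{N+1})$ as in (2.3). Let $u:=v_t-w$ and $M_1:=M+1$. Then $|u(x)|\le\varepsilon(2\rho)^{|x|}$ on $S_N$. On level $N+1$,
$$|u|\le M\rho^{N+1}+K\big(M\rho^N+\varepsilon(2\rho)^N\big)+K^{N+1}\le(\varepsilon+M_12^{-N})(2\rho)^{N+1}.$$

If $|\ell|\le N$ and $g_\ell(w)=0$, then Assumption 2 gives $\ell(Hw-\alpha w)=\ell(Hw)+\alpha\gamma_\ell\ge0$. Only finitely many inequalities define $C(S_N)$. Therefore
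$$w_h:=w+h(Hw-\alpha w)\in C(S_N)\quad\text{for all small }h>0.$$

On $S_N$ we have $v_{t+h}-w_h=u+h(Hv_t-Hw-\alpha u)+o(h)$. For $x\in S_N$ and small $h$, the expression $u(x)+h(Q^au(x)-\alpha u(x))$ is a combination of values of $u$ with non-negative weights of total mass at most one. The weight on level $|x|+1$ is at most $hb(N)$. Its modulus is therefore at most
$$(2\rho)^{|x|}\big[\varepsilon+2\rho hb(N)(\varepsilon+M_12^{-N})\big].$$
By (2.1), the upper right derivative of $\varphi_N$ satisfies
$$D^+\varphi_N\le2\rho b(N)(\varphi_N+M_12^{-N}).$$

Take $\eta:=\log(3/2)/(2\rho)$. Over a time $\eta/b(N)$, the quantity $\varphi_N+M_12^{-N}$ grows by a factor of at most $3/2$. This gives (3.2), and Lemma 3 completes the proof. ∎

REMARK 1. In Assumption A (i), (L2) can be dropped for those $\ell$ that satisfy the stronger test
$$\ell(Hw)\ge-K_0\,b(|\ell|)\,g_\ell(w),\qquad w\in C(D_\ell),\tag{3.4}$$
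with one constant $K_0$. For such $\ell$, apply Lemma 2 to $C(D_\ell)$ itself. The resulting $w$ has $g_\ell(w)\le L\kappa_0e_{n+1}(t)$, so (3.3) holds with a larger $\Lambda$.

We now show that neither the test nor the series condition can be improved.

THEOREM 2. (i) *Let the structure be extendable, with $D_\ell=S_{|\ell|+1}$. Let Assumption 1 hold with $b(n)=b_1(n+1)$, and let $\max_ar(\cdot,a)$ be exponentially bounded. Then Assumption 2 is necessary and sufficient for the conclusion of Theorem 1* (i) *with $\alpha=0$.*

(ii) *Let $b$ be any positive non-decreasing sequence with $\sum1/b(n)<\infty$. There are a non-explosive uncontrolled model with $q(x,a)\le b(|x|)$, and a uniformly local, extendable structure satisfying Assumption 2, with the following property. For every $\alpha>0$, the function $V^*_\alpha$ is exponentially bounded but does not belong to $C$.*

PROOF. (i) Only necessity remains. Let $w\in C(D_\ell)$ satisfy $g_\ell(w)=0$. Repeated use of (2.3) extends $w$ to an exponentially bounded $v_0\in C$.

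Choose $M,\theta>0$ such that $|v_0(x)|$ and $r(x,a)$ are at most $Me^{\theta(|x|+1)}$. Put $\Lambda:=1+b_1e^{\theta+1}$ and
$$U_t(x):=Me^{(\theta+\Lambda t)(|x|+1)},\qquad 0\le t\le1/\Lambda.$$
Then $r+Q^aU_t\le dU_t/dt$ for every action.

Solve (2.2) with $\alpha=0$ on $S_n$, starting from $v_0$ and with zero values outside $S_n$. By comparison, these solutions lie between $-U_t$ and $U_t$. The Arzelà–Ascoli theorem and a diagonal argument give an exponentially bounded solution on $S$. If it stays in $C$, then differentiating $g_\ell(v_t)\ge0$ at $t=0$ gives $\ell(Hw)\ge0$.

(ii) Let $S=\{0,1,\dots\}$, with $0$ absorbing. From $n\ge1$, the chain moves up by one at rate $b(n)/3$ and down by one at rate $2b(n)/3$. It is absorbed after finitely many jumps, so it is non-explosive. Take
$$r(n)=2^n-1,\qquad \ell_n(v)=v(n+1)-3v(n)+2v(n-1)\ge0\quad(n\ge1),$$
with windows $\{n-2,\dots,n+2\}\cap S$. By Proposition 1, this structure is uniformly local and extendable.

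With $\ell_0:=0$, we have $Qv(n)=b(n)\ell_n(v)/3$ and $\ell_n(r)=0$. Hence
$$3\ell_n(Hv)=b(n+1)\ell_{n+1}(v)-3b(n)\ell_n(v)+2b(n-1)\ell_{n-1}(v),$$
so Assumption 2 holds.

Since $Qr=0$, we have $V_\alpha^*\le r/\alpha$. If $V^*_\alpha$ were in $C$, then (3.1) would give $\alpha V_\alpha^*-r=QV^*_\alpha\ge0$, and hence $V_\alpha^*=r/\alpha$. But the expected number of visits to $n\ge1$ from $x$ is at most $3\min\{1,2^{x-n}\}$. Therefore
$$2^{-x}V_\alpha^*(x)\le3\sum_{n\ge1}\frac{\min\{2^{n-x},1\}}{b(n)}\longrightarrow0\qquad(x\to\infty),$$
which is a contradiction. ∎

In this example $r(X_t)$ is a strict local martingale. The loss of convexity caused by such processes is known in option pricing; see Cox and Hobson [7].

## 4. Average criterion

We use the vanishing discount method of Sennott [16] and of Guo and Zhu [9]. Fix $k_0\in S$, and put $u_\alpha:=V_\alpha^*-V^*_\alpha(k_0)$.

ASSUMPTION B. (i) *There are $f_0\in F$ and an exponentially bounded $W\ge0$ such that $r(x,f_0(x))+Q^{f_0(x)}W(x)\le0$ for all $x\ne k_0$.*

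(ii) *Every $\ell$ vanishes on constant functions.*

(iii) *Either every $v\in C$ attains its minimum at $k_0$, or there is a constant $N\ge0$ with $u_\alpha\ge-N$ for all small $\alpha$.*

The drift condition concerns one policy only.

THEOREM 3. *Let Assumptions A and B hold. Then $V_\alpha^*\in C$ for all $\alpha>0$, and*

(i) *there are a constant $g^*$ and a function $u^*\in C$, bounded below, such that*
$$g^*=\min_{a\in A(x)}\{r(x,a)+Q^au^*(x)\},\qquad x\in S;\tag{4.1}$$

(ii) *every $f^*\in F$ attaining the minimum in* (4.1) *is average cost optimal, with $\bar V(f^*,\cdot)=g^*$.*

PROOF. Let $\beta$ be the positive part of $r(k_0,f_0(k_0))+Q^{f_0(k_0)}W(k_0)$. Dynkin's formula gives $V_\alpha^*\le W+\beta/\alpha$. By Theorem 1, $V_\alpha^*\in C$, and so $u_\alpha\in C$.

Using $f_0$ until $k_0$ is reached, and an optimal policy afterwards, shows that $u_\alpha\le W$. By B (iii), $u_\alpha\ge-N$ for small $\alpha$, with $N=0$ in the first alternative.

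Choose $\alpha_k\downarrow0$ such that $\alpha_kV^*_{\alpha_k}(k_0)\to g^*$ and $u_{\alpha_k}\to u^*$ pointwise. Then $u^*\in C$. Equation (3.1) reads
$$\alpha V_\alpha^*(k_0)+\alpha u_\alpha=Hu_\alpha.$$
Each of its coordinates involves finitely many states, so (4.1) follows in the limit.

For $f^*$, Dynkin's formula bounds the expected cost on $[0,T]$ by $g^*T+u^*(x)+N$. For any $\pi$, the Abelian inequality for non-negative costs gives
$$\bar V(\pi,x)\ge\limsup_{\alpha\downarrow0}\alpha V_\alpha(\pi,x)\ge g^*.$$
This proves (ii). ∎

## 5. Examples

The first example uses Assumption A (i), and the second uses Assumption A (ii).

EXAMPLE 1. There are $m$ servers and $J$ customer classes. Class $k$ has Poisson arrival rate $\lambda_k\ge0$, service rate $\mu_k>0$ and holding cost rate $c_k>0$. Each of its customers abandons at rate $\theta_k>0$, whether waiting or in service. Service is preemptive.

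Thus $S=\mathbb Z_+^J$, $|x|=\sum x_k$ and $A(x)=\{a\in\mathbb Z^J_+:a\le x,\ |a|\le m\}$. Let $e_k$ be the unit vectors and put $\Delta_kv(x):=v(x+e_k)-v(x)$. Then
$$r(x,a)=\sum_kc_kx_k,\qquad Q^av(x)=\sum_k\lambda_k\Delta_kv(x)-\sum_k(\theta_kx_k+\mu_ka_k)\Delta_kv(x-e_k).$$

The *priority rule* $f$ lists the customers by increasing class index and serves the first $m$ of them, or all if there are fewer. Put
$$I_k:=c_k\mu_k/\theta_k,\qquad \kappa_{ij}:=c_i\mu_i-c_j\mu_j.$$

THEOREM 4. *Suppose that*
$$\kappa_{ij}\ge0\quad\text{and}\quad I_i\ge I_j\qquad\text{for all }i<j.\tag{5.1}$$
*Then $f$ is average cost optimal, and $\alpha$-discounted optimal for every $\alpha>0$, in each of the following cases:*

(i) *$m$ is arbitrary and $\mu_1\le\dots\le\mu_J$, or more generally*
$$\min\{\kappa_{ij},\,\theta_i(I_i-I_j)\}\ge(1+\theta_i/\mu_i)\,I_j\,(\mu_i-\mu_j)^+\qquad\text{for all }i<j;\tag{5.2}$$

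(ii) *$m=1$ and*
$$\theta_i(\theta_i+\theta_j)(I_i-I_j)+\mu_i\kappa_{ij}\ge\theta_iI_j(\mu_i-\mu_j)\qquad\text{for all }i<j.\tag{5.3}$$

*Conversely, for any $m$,* (5.1) *is necessary for $f$ to be $\alpha$-discounted optimal for every $\alpha>0$.*

PROOF. We use the following inequalities, for all $y\in S$. They and (S4) below are modelled on those used for one server in [3].

(S1) $0\le\Delta_iv(y)\le c_i/\theta_i$ for all $i$.

(S2) $\Delta_i\Delta_jv(y)\ge0$ for all $i,j$.

(S3) $\mu_i\Delta_iv(y+e_j)\ge\mu_j\Delta_jv(y+e_i)$ for $i<j$.

Let $D_\ell$ consist of the states of $S_{|\ell|+1}$ within lattice distance $3$ of the support of $\ell$. Every inequality invoked below in testing $\ell$ lies in this window. So $v$ may be extended arbitrarily outside it.

The function $\sum c_kx_k/\theta_k$ lies in $C$ and attains all the upper bounds in (S1). The other inequalities have $\gamma_\ell=0$. Hence the structure is uniformly local. The rates grow at most linearly.

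(1) *Two identities.* For $x_i\ge1$, put $\sigma_i(x):=\mu_i\Delta_iv(x-e_i)$. By (S1) and (S3), these numbers are non-negative and non-increasing in $i$. So $f(x)$ attains the minimum in $Hv(x)$.

If $|x|>m$, let $s(x):=\sigma_p(x)$, where $p$ is the class of the $(m+1)$st customer in the list. Otherwise let $s(x):=0$. Adding a customer cannot increase $p$. Thus (S1)–(S3) give $s(x+e_j)\ge s(x)\ge0$.

Let $a\le y$ and $\epsilon\in\{0,1\}$, with $a+\epsilon e_p\in A(y+e_j)$. The definition of $Q$ gives, for any function $\psi$,
$$Q^{a+\epsilon e_p}\psi(y+e_j)=Q^a[\psi(\cdot+e_j)](y)-\theta_j\Delta_j\psi(y)-\epsilon\mu_p\Delta_p\psi(y+e_j-e_p).\tag{5.4}$$

If $|y|<m$, then $f(y+e_i)=f(y)+e_i$. Otherwise let $p$ be the class of the $(m+1)$st customer of $y+e_i$. Then $f(y+e_i)=f(y)$ if $p\le i$, and $f(y+e_i)=f(y)+e_i-e_p$ if $p>i$. In all three cases,
$$\Delta_iHv(y)=c_i-\theta_i\Delta_iv(y)-(\sigma_i-s)^+(y+e_i)+Q^{f(y)}\Delta_iv(y).\tag{5.5}$$

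We also use repeatedly that $Q^au(y)\ge0$ when $u(y)=0$ and $u\ge0$ at the neighbours of $y$.

(2) *Test of* (S1). If $\Delta_iv(y)=0$, then $\sigma_i(y+e_i)=0$, and (5.5) is at least $c_i$. If $\Delta_iv(y)=c_i/\theta_i$, then (5.5) is at most $0$.

(3) *Test of* (S2). Let $u:=\Delta_i\Delta_jv$ and suppose $u(y)=0$. Subtract (5.5) at $y$ from (5.5) at $y+e_j$. The first two terms cancel. The third contributes a non-negative amount, because $\sigma_i$ is unchanged and $s$ does not decrease.

Write $f(y+e_j)=a+\epsilon e_j$ and $f(y)=a+\epsilon'e_p$, with $\epsilon,\epsilon'\in\{0,1\}$. By (5.4), the last term contributes
$$Q^au(y)-(\theta_j+\epsilon\mu_j)u(y)+\epsilon'\mu_p\Delta_p\Delta_iv(y-e_p)\ge0.$$

(4) *Test of* (S3). Let $u:=\mu_i\Delta_iv(\cdot+e_j)-\mu_j\Delta_jv(\cdot+e_i)$ and suppose $u(y)=0$. Put
$$x:=y+e_i+e_j,\qquad z:=\sigma_i(x)=\sigma_j(x),\qquad d:=\Delta_i\Delta_jv(y).$$
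By (S1) and (S2), $0\le\mu_id\le z\le I_j$.

We can write $f(y+e_i)=a+\epsilon e_i$ and $f(y+e_j)=a+\epsilon e_p$, where $a\le y$, $\epsilon\in\{0,1\}$ and $i<p\le j$. Then (5.4) and (5.5) give
$$\ell(Hv)=E+(\mu_j-\mu_i)(z-s(x))^++Q^au(y)+\epsilon\mu_i\big[\mu_jd-\mu_p\Delta_p\Delta_iv(x-e_i-e_p)\big],$$
where
$$\begin{aligned}E&:=\kappa_{ij}+(\theta_j-\theta_i)z+(\theta_i\mu_j-\theta_j\mu_i)d\\&=\kappa_{ij}+(\theta_j-\theta_i)(z-\mu_id)-\theta_i(\mu_i-\mu_j)d.\end{aligned}\tag{5.6}$$

If $\epsilon=1$, then $\sigma_p(x)$ lies between $\sigma_j(x)$ and $\sigma_i(x)$, so it equals $z$. The square bracket is then
$$[z-\sigma_j(x-e_i)]-[z-\sigma_p(x-e_i)]=\sigma_p(x-e_i)-\sigma_j(x-e_i)\ge0.$$
Hence
$$\ell(Hv)\ge E+(\mu_j-\mu_i)(z-s(x))^+.\tag{5.7}$$

Checking the two endpoints shows that
$$\kappa_{ij}+(\theta_j-\theta_i)t\ge\min\{\kappa_{ij},\theta_i(I_i-I_j)\},\qquad0\le t\le I_j.\tag{5.8}$$
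Use this with $t=z-\mu_id$ in the second line of (5.6). Since $d\le I_j/\mu_i$ and $(z-s(x))^+\le I_j$, condition (5.2) gives $\ell(Hv)\ge0$. Thus Assumption A holds in case (i).

(5) *Case* (ii). Now the second customer of $x$ has class at most $j$. So $s(x)\ge z$, and (5.7) reads $\ell(Hv)\ge E$. If $\theta_j\mu_i\le\theta_i\mu_j$, then $E\ge0$ by (5.8) and the first line of (5.6). For the remaining pairs $i<j$, add to the structure the inequalities

(S4) $E_{ij}(y):=\kappa_{ij}+\theta_j\mu_i\Delta_iv(y)-\theta_i\mu_j\Delta_jv(y)\ge0$.

The function $\sum c_kx_k/\theta_k$ still belongs to $C$. Also $E=E_{ij}(y)$ in step (4), so (S3) passes the test. It remains to check (3.4) for (S4).

If $y$ has a customer of class at most $i$, put $\epsilon=0$ and $a=f(y)$. Otherwise put $\epsilon=1$ and $a=0$. Let $s_0:=\sum_kf_k(y)\sigma_k(y)\ge0$. Using the action $a+\epsilon e_k$ at $y+e_k$ gives
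$$\Delta_kHv(y)\le c_k-(\theta_k+\epsilon\mu_k)\Delta_kv(y)+\epsilon s_0+Q^a\Delta_kv(y),\qquad k\in\{i,j\},$$
with equality for $k=i$. Since $\theta_j\mu_i>\theta_i\mu_j$, the terms in $s_0$ make a non-negative contribution to $\ell(Hv)$. With $t:=\mu_j\Delta_jv(y)\in[0,I_j]$, we obtain
$$\ell(Hv)\ge G(t)-(\theta_i+\epsilon\mu_i)E_{ij}(y)+Q^aE_{ij}(y),$$
where
$$G(t):=\theta_i\theta_j(I_i-I_j)+(\theta_i+\epsilon\mu_i)\kappa_{ij}+\theta_it\,[\theta_j-\theta_i+\epsilon(\mu_j-\mu_i)].$$
The function $G$ is affine and $G(0)\ge0$. By (5.1) and (5.3),
$$G(I_j)=\theta_i(\theta_i+\theta_j)(I_i-I_j)+\epsilon[\mu_i\kappa_{ij}-\theta_iI_j(\mu_i-\mu_j)]\ge0.$$
Finally $Q^aE_{ij}(y)\ge-q(y,a)E_{ij}(y)$. This proves (3.4), so Remark 1 applies.

(6) *Assumption B.* Take $k_0=0$ and $f_0\equiv0$. Put $\bar c:=\max c_k$, $\theta:=\min\theta_k$ and $\lambda:=\sum\lambda_k$. Let $d_n:=2\bar c/\theta$ for $n\ge2\lambda/\theta$. For smaller $n\ge1$, define $d_n:=(\bar cn+\lambda d_{n+1})/(\theta n)$ by backward recursion.

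Then $W(x):=d_1+\dots+d_{|x|}$ satisfies B (i). Condition B (ii) is clear, and B (iii) follows from (S1). By Theorem 3, $V^*_\alpha$ and $u^*$ belong to $C$. By step (1), $f$ attains the minima in (3.1) and (4.1). So $f$ is optimal.

(7) *Necessity.* Let $f$ be $\alpha$-discounted optimal, and define $\sigma_k$ from $v=V_\alpha(f,\cdot)=V_\alpha^*$. Then $f$ attains the minimum in (3.1). Hence $\sigma_i(x)\ge\sigma_j(x)$ at $x=Ne_i+e_j$, for $i<j$ and $N>m$.

For $k\in\{i,j\}$, couple the systems started at $x$ and $x-e_k$. Let $\tau_N$ be the first time that the smaller system has fewer than $m$ customers of class $i$. Before $\tau_N$, the extra customer is not served and affects no other customer. Since $\sum_n(\theta_in+\mu_im)^{-1}=\infty$, we have $\tau_N\to\infty$ in probability as $N\to\infty$.

At time $\tau_N$, either system holds at most $m+1$ customers plus the number of arrivals so far. Since $v$ grows at most linearly, the expected discounted cost incurred after $\tau_N$ tends to zero. Thus $\sigma_k(x)\to c_k\mu_k/(\alpha+\theta_k)$, and
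$$\frac{c_i\mu_i}{\alpha+\theta_i}\ge\frac{c_j\mu_j}{\alpha+\theta_j}.$$
Letting $\alpha\to\infty$ and $\alpha\to0$ gives (5.1). ∎

REMARK 2. The conditions of [3] are $m=1$, (5.1) and $c_1\ge\dots\ge c_J$. They imply (5.3). This is clear if $\mu_i\le\mu_j$, and otherwise
$$\mu_i\kappa_{ij}\ge c_i\mu_i(\mu_i-\mu_j)\ge\theta_iI_j(\mu_i-\mu_j).$$
The parameters $\theta=(1,1)$, $\mu=(4,1)$, $c=(1/2,1)$ satisfy (5.1) and (5.3) but have $c_1<c_2$.

REMARK 3. Suppose instead, as in [1], that only waiting customers abandon and incur costs. Let the cost rates be $\hat c_k$, and assume that the service rates $\hat\mu_k$ exceed $\theta_k$. The dynamics are those above, with $\mu_k:=\hat\mu_k-\theta_k$. Put $c_k:=\hat c_k\hat\mu_k/\mu_k$ and $\psi(x):=\sum\hat c_kx_k/\mu_k$. Then
$$\sum_kc_kx_k+Q^a\psi(x)=\sum_k\hat c_k(x_k-a_k)+\sum_k\hat c_k\lambda_k/\mu_k.$$
Since $E|X_t|$ is bounded in $t$ under every policy, the two average costs differ by a constant.

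Hence the preemptive $\hat c\hat\mu/\theta$ rule is exactly average cost optimal, for every $m$ and all arrival rates, whenever (5.1) and (5.2) hold. In particular, this is so if $\hat c_k\hat\mu_k$ and $\hat c_k\hat\mu_k/\theta_k$ are non-increasing in $k$ and $\hat\mu_k-\theta_k$ is non-decreasing.

EXAMPLE 2. Consider a birth and death process on $\{0,1,\dots\}$ with a common finite action set. The birth rates satisfy $\beta(x,a)\le b(x)$, with $b$ as in Assumption 1. The death rates $\delta(x,a)$ may grow arbitrarily fast, and $\delta(0,a)=0$. Assume that each $r(\cdot,a)$ is non-decreasing. The two structures below are extendable by setting $v(n+1)=v(n)$.

(1) *Monotonicity passes the test.* Suppose that $\Delta v(x)=0$, and let $a$ attain the minimum in $Hv(x+1)$. Then
$$\Delta Hv(x)\ge\beta(x+1,a)\Delta v(x+1)+\delta(x,a)\Delta v(x-1)\ge0.$$

In Example 2 of [9], Assumption B holds with $k_0=0$, $f_0\equiv0$ and $W(x)=\sum_{n=1}^xr(n,0)/(\mu n)$. So Theorem 3 applies to that model without the restrictions $\mu\ge\lambda$ and $(c-2a_1)(\lambda+\mu)\le v(3a_1+a_2)$ imposed there.

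(2) *Increasing concavity passes the test if each $r(\cdot,a)$ and each drift $(\beta-\delta)(\cdot,a)$ is concave.* Suppose that $\Delta v(x-1)=\Delta v(x)=p\ge0$, and let $a$ attain the minimum in $Hv(x)$. Then
$$Q^av(x)=p\,(\beta-\delta)(x,a),\qquad Q^av(x\pm1)\le p\,(\beta-\delta)(x\pm1,a).$$
Hence $Hv(x+1)+Hv(x-1)\le2Hv(x)$.

For instance, take a logistic population with controlled immigration:
$$\beta(x,a)=\lambda x+\nu_a,\qquad\delta(x,a)=\mu x+\xi x^2,\qquad r(x,a)=r_0(x)+k_a.$$
Here all constants are non-negative, $\xi>0$, and $r_0\ge0$ is non-decreasing and concave. Assumption B holds with $k_0=0$: take $\Delta W=1$ for large $x$, and determine the remaining increments by backward recursion.

By Theorem 3, (4.1) has a non-decreasing concave solution $u^*$. Any action minimizing $k_a+\nu_a\Delta u^*(x)$ is optimal at $x$. Choosing the minimizer with the largest $\nu_a$ gives an average cost optimal policy whose immigration rate is non-decreasing in the population size.
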